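# The Triangle Inequality and the α-Means of the Kullback–Leibler Divergences in Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—The two directed Kullback–Leibler divergences can be combined through an α-mean, of which the average (α = −1), geometric (α = 1) and harmonic (α = 3) means are special cases. At the order used to derive the Akaike information criterion (AIC), these means are indistinguishable. We ask which of them is the square of a metric on an exponential family. Apart from normal families with fixed covariance, none with α < 2 is. On a one-parameter family, the mean α = 2 is a squared metric if and only if the excess kurtosis lies everywhere between 4/3 and 5/3 times the squared skewness. For each finite α > 2, a wider interval with optimal endpoints is sufficient. With two or more parameters, only the minimum (α = ∞) can be a squared metric outside the normal case, and the families on which it is one are determined. The exact range of α is found for all Tweedie families with power above one, and congruence-invariant metrics on covariance matrices are derived.**

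***Index Terms*—α-mean, exponential family, geometric and harmonic means, Kullback–Leibler divergence, triangle inequality.**

## I. Introduction

A model selection criterion ranks fitted models by an estimate of their separation from the generating model. For AIC [1], the separation is measured by the Kullback–Leibler divergence, which is not symmetric. Symmetry can be restored by combining the two directions through their sum [2], their geometric or harmonic mean [3], or their minimum [4]. Seghouane and Amari [5] derived AIC as an asymptotically unbiased estimator of the ranking functions built on the average, geometric and harmonic means. They also placed these means on the common scale of α-means. AIC therefore gives no reason to prefer one of them.

Once symmetry is restored, the only missing property of a distance is the triangle inequality. It would allow the error of one fitted model to be bounded by the error of another plus the computable separation between the two fits. Since the divergences are locally quadratic, the square root is the largest power for which the inequality can hold. Does the choice of mean matter here?

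Most earlier positive results average the two arguments of the divergence instead of its two values. The Jensen–Shannon divergence is a squared metric [6], and so is its analogue for covariance matrices [7]. Chen, Chen and Rao [8] showed that this construction, applied to a smooth strictly convex function $\psi$ of one variable, gives a squared metric exactly when $\ln\psi''$ is convex. Acharyya, Banerjee and Boley [9] obtained squared metrics by adding quadratic terms to the sum of the two divergences. The unmodified sum dominates the squared Fisher–Rao distance [10], [11], which is an obstruction for the average.

The closest positive result we know is due to Hästö [12]. He determined when $|u-u'|$ divided by a power of a power mean of $|u|$ and $|u'|$ is a metric. After a change of variable, his theorem covers the inverse Gaussian family and the Tweedie family of power $3/2$, whose divergences have this algebraic form.

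This paper treats arbitrary exponential families. The answer changes at $\alpha=2$, strictly between the geometric and the harmonic mean. For example, the harmonic mean is a squared metric for a normal variance, and the geometric mean is not.

Section II deals with one parameter and Section III with several. Examples are worked out in Section IV and illustrated numerically in Section V. Section VI concludes, and the proofs are collected in the appendices.

## II. The α-Mean and One-Parameter Families

Consider the densities

$$p(X|\theta)=\exp\{\theta^\top X-\psi(\theta)\}$$

with respect to a measure on $\mathbb R^k$ that is not carried by a hyperplane. On the interior $\mathcal N$ of the natural parameter space, $\psi$ is real analytic and the Fisher information $F=\nabla^2\psi$ is positive definite. Throughout, $\Theta$ is a nonempty open convex subset of $\mathcal N$.

Write $I(\theta,\theta')=E_\theta\ln\{p(X|\theta)/p(X|\theta')\}$. With $v=\theta'-\theta$, Taylor's formula gives

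$$I(\theta,\theta')=\int_0^1(1-t)\,v^\top F(\theta+tv)v\,dt,\qquad I(\theta',\theta)=\int_0^1 t\,v^\top F(\theta+tv)v\,dt. \tag{1}$$

The α-mean of two positive numbers is

$$m_\alpha(A,B)=\left[\frac{A^{(1-\alpha)/2}+B^{(1-\alpha)/2}}{2}\right]^{2/(1-\alpha)},$$

with the limiting cases $m_1=\sqrt{AB}$, $m_{-\infty}=\max$ and $m_\infty=\min$. We set $m_\alpha(0,0)=0$ and study

$$d_\alpha(\theta,\theta')=\sqrt{2\,m_\alpha\big(I(\theta,\theta'),I(\theta',\theta)\big)}.$$

A sample of size $n$ only multiplies $d_\alpha$ by $\sqrt n$. If $\psi$ is quadratic, the family is normal with fixed covariance, and we call it a *Gaussian shift family*. Every $d_\alpha$ is then the Mahalanobis distance.

By (1), $d_\alpha(\theta,\theta+v)^2=v^\top F(\theta)v+O(|v|^3)$, locally uniformly in $\theta$. Applying the triangle inequality along finer and finer partitions of a curve yields a standard necessary condition. If $d_\alpha$ is a metric on $\Theta$, then

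$$d_\alpha(\gamma(0),\gamma(1))\le\int_0^1\sqrt{\dot\gamma^\top F(\gamma)\dot\gamma}\,dt \tag{2}$$

for every smooth curve $\gamma$ in $\Theta$. The right side is the Fisher length of $\gamma$.

For the rest of this section, let $k=1$ and let $\kappa_j=\psi^{(j)}(\theta)$ be the cumulants of $X$.

*Proposition 1:* Let $\ell$ be the Fisher length of $[\theta-h,\theta+h]$. For real $\alpha$, as $h\to0$,

$$\frac{d_\alpha(\theta-h,\theta+h)^2}{\ell^2}=1+\frac{2-\alpha}{36}\,\frac{\kappa_3^2}{\kappa_2^2}\,h^2+O(h^4). \tag{3}$$

For $\alpha=2$,

$$\frac{d_2(\theta-h,\theta+h)^2}{\ell^2}=1+\frac{\left(\kappa_2\kappa_4-\frac43\kappa_3^2\right)\left(\kappa_2\kappa_4-\frac53\kappa_3^2\right)}{180\,\kappa_2^4}\,h^4+O(h^6). \tag{4}$$

*Proof:* Given in Appendix I.

Together with (2), these expansions give necessary conditions that involve only nearby distributions. The main result is that a condition of the same kind controls triangles of every size.

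*Proposition 2:* Let $2\le\alpha<\infty$. If

$$\frac{\alpha+2}{\alpha+1}\,\kappa_3^2\le\kappa_2\kappa_4\le\frac{2\alpha+1}{\alpha+1}\,\kappa_3^2\quad\text{on }\Theta, \tag{5}$$

then $d_\alpha$ is a metric on $\Theta$. Moreover, $\partial_x\partial_y\,d_\alpha(x,y)\ge0$ for $x<y$.

*Proof:* Given in Appendix II.

The ratio $\kappa_2\kappa_4/\kappa_3^2$ is the excess kurtosis divided by the squared skewness. For the harmonic mean, (5) asks it to lie in $[5/4,7/4]$. Section IV shows that, for every $\alpha$, neither constant in (5) can be improved.

*Proposition 3:* Suppose that $k=1$ and that the family is not a Gaussian shift family.

a) If $-\infty\le\alpha<2$, then $d_\alpha$ is not a metric on $\Theta$.

b) $d_2$ is a metric on $\Theta$ if and only if $\frac43\kappa_3^2\le\kappa_2\kappa_4\le\frac53\kappa_3^2$ on $\Theta$.

c) If $2<\alpha<\infty$, every point with $\kappa_3\ne0$ has a neighborhood on which $d_\alpha$ is a metric.

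d) If $\kappa_3$ takes both signs on $\Theta$, then no $d_\alpha$ is a metric on $\Theta$. Otherwise, $d_\infty$ is a metric on $\Theta$.

*Proof:* Given in Appendix III.

## III. The α-Mean and Multiparameter Families

With several parameters, there are always distinct nearby distributions whose two directed divergences are equal. On such a pair every mean coincides with the average, and (2) becomes very restrictive.

*Proposition 4:* Suppose that $k\ge2$ and that the family is not a Gaussian shift family. Then $d_\alpha$ is a metric on $\Theta$ if and only if both of the following hold.

1. $\alpha=\infty$.
2. In suitable linear coordinates $\theta=(s,\xi)\in\mathbb R\times\mathbb R^{k-1}$, and up to an affine term,

$$\psi(s,\xi)=\psi_1(s)+\tfrac12|\xi|^2, \tag{6}$$

where $\psi_1'''(s)$ does not take both signs on $\Theta$.

*Proof:* Given in Appendix IV.

For the normal linear regression model with unknown variance used in [5], no α-mean is a squared metric, even locally. Indeed, (6) would provide a linear combination of the sufficient statistics whose variance is a positive constant. At zero regression coefficients, however, all such variances tend to zero with the noise variance.

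The restriction to exponential families matters. On the two-parameter Cauchy family, the divergence is symmetric and its square root is a metric [13].

## IV. Examples of Metrics

For $r>1$, the Tweedie family of power $r$ has variance proportional to $\mu^r$, where $\mu$ is the mean [14]. It includes the gamma ($r=2$) and inverse Gaussian ($r=3$) families with known shape. Its cumulants satisfy $\kappa_2\kappa_4/\kappa_3^2=2-1/r$.

*Proposition 5:* Let $k=1$ and $\Theta=\mathcal N$.

a) On the Tweedie family of power $r>1$, $d_\alpha$ is a metric if and only if

$$\alpha\ge\max\left\{2,\ r-1,\ \frac1{r-1}\right\}. \tag{7}$$

b) If $X$ takes only nonnegative integer values, then $d_\alpha$ is not a metric for any $\alpha<\infty$.

*Proof:* Given in Appendix V.

For $2\le\alpha<\infty$, condition (7) is exactly (5), so both constants in (5) are optimal. The harmonic mean works precisely for $4/3\le r\le4$. Table I lists some consequences of Propositions 3 and 5.

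**TABLE I. Values of α for which $d_\alpha$ is a metric on the whole family**

| Family | Values of $\alpha$ |
|---|---|
| Normal, known variance | all |
| Normal, known mean | $\alpha\ge2$ |
| Gamma or inverse Gaussian, known shape | $\alpha\ge2$ |
| Poisson; negative binomial, known size | $\alpha=\infty$ |
| Binomial | none |

Multiparameter metrics can still be obtained if the mean is taken before the components are summed. For independent observations from a family satisfying (5), Minkowski's inequality shows that $\sum_i d_\alpha(\theta_i,\theta_i')^2$ is a squared metric. This covers gamma and inverse Gaussian regression with known shape.

The same construction works for covariance matrices, although the components now depend on the pair being compared.

*Proposition 6:* For positive definite matrices $\Sigma,\Sigma'$ of a fixed size, let $\lambda_i$ be the eigenvalues of $\Sigma^{-1}\Sigma'$, and put

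$$\Delta_\alpha(\Sigma,\Sigma')=\Big[\sum_i m_\alpha\big(\lambda_i-1-\ln\lambda_i,\ \lambda_i^{-1}-1+\ln\lambda_i\big)\Big]^{1/2}.$$

Then $\Delta_\alpha$ is a metric if and only if $\alpha\ge2$.

*Proof:* Given in Appendix VI.

## V. Numerical Results

Table II gives the ratio

$$\frac{d_\alpha(\theta_1,\theta_3)}{d_\alpha(\theta_1,\theta_2)+d_\alpha(\theta_2,\theta_3)}$$

for two triples, evaluated from the closed forms of the divergences. A value above one violates the triangle inequality.

**TABLE II. Triangle ratios**

| Triple | $\alpha=-1$ | $\alpha=1$ | $\alpha=2$ | $\alpha=3$ | $\alpha=\infty$ |
|---|---|---|---|---|---|
| Centered normal, variances $1,2,4$ | 1.0607 | 1.0201 | 0.9997 | 0.9811 | 0.9075 |
| Poisson, means $10^{-6},10^{-3},1$ | 1.372 | 1.179 | 1.072 | 1.013 | 0.973 |

The first row shows the threshold between the geometric and harmonic means. The second shows that the local property in Proposition 3c) need not extend to the whole family.

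## VI. Conclusion

Means that lead to the same information criterion can have different metric properties. Among exponential families, the average and the geometric mean are squared metrics only for Gaussian shifts. The harmonic mean is also one for a class of skewed one-parameter families.

The classification is complete for $k\ge2$, and for $k=1$ when $\alpha\le2$ or $\alpha=\infty$. For $k=1$ and $2<\alpha<\infty$, condition (5) has optimal constants, but Proposition 3c) shows that it is not necessary. We do not have a criterion covering every family in that range.

## Appendix I

Let $\langle\cdot\rangle$ denote the average over $u\in[-1,1]$, and let $P_2(u)=(3u^2-1)/2$. Write

$$\sqrt{\psi''(\theta+hu)}=w_0\{1+\epsilon_1u+\epsilon_2P_2(u)+\rho(u)\},$$

where $\rho$ is orthogonal to the polynomials of degree at most two. Then $\ell=2hw_0$. Taylor's formula gives $\rho=O(h^3)$ and

$$\epsilon_1=\frac{\kappa_3}{2\kappa_2}h+O(h^3),\qquad \epsilon_2=\frac{2\kappa_2\kappa_4-\kappa_3^2}{12\kappa_2^2}h^2+O(h^4).$$

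By (1), the two divergences are $\ell^2(S\mp N)/2$, where

$$S=\frac{\langle\psi''(\theta+hu)\rangle}{w_0^2}=1+\frac{\epsilon_1^2}{3}+\frac{\epsilon_2^2}{5}+O(h^6),$$

$$N=\frac{\langle u\,\psi''(\theta+hu)\rangle}{w_0^2}=\frac23\epsilon_1+\frac4{15}\epsilon_1\epsilon_2+O(h^5).$$

Hence $d_\alpha^2/\ell^2=m_\alpha(S-N,S+N)$. The binomial series gives

$$m_\alpha(S-N,S+N)=S-\frac{1+\alpha}{4}\frac{N^2}{S}+O(N^4). \tag{8}$$

This equals $1+(2-\alpha)\epsilon_1^2/9+O(h^4)$, which is (3).

For $\alpha=2$, the remainder in (8) is $-N^4/(8S^3)+O(N^6)$. Therefore

$$\begin{aligned}
\frac{d_2^2}{\ell^2}&=1+\frac15\epsilon_2^2-\frac4{15}\epsilon_1^2\epsilon_2+\frac7{81}\epsilon_1^4+O(h^6)\\
&=1+\frac15\Big(\epsilon_2-\frac59\epsilon_1^2\Big)\Big(\epsilon_2-\frac79\epsilon_1^2\Big)+O(h^6).
\end{aligned}$$

Substituting $\epsilon_1$ and $\epsilon_2$ gives (4). ∎

## Appendix II

We express the sign of the mixed derivative through two endpoint quantities, confine these to a rectangle using (5), and check the four corners.

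*Step 1: Reduction to the mixed derivative.* Put $\eta=\psi'$ and $g=\psi''$. For $x<y$, let $D(x,y)=d_\alpha(x,y)$ and

$$A=I(x,y)=\int_x^y\{\eta(s)-\eta(x)\}\,ds,\qquad B=I(y,x)=\int_x^y\{\eta(y)-\eta(s)\}\,ds. \tag{9}$$

Both $A$ and $B$, and hence $D$, increase when the interval is enlarged. So for $x<y<z$, only $D(x,z)\le D(x,y)+D(y,z)$ needs proof. If $D_{xy}\ge0$, integrating it over $[x,y-\epsilon]\times[y,z]$ gives

$$D(y-\epsilon,z)-D(y-\epsilon,y)-D(x,z)+D(x,y)\ge0.$$

Letting $\epsilon\to0$ gives the triangle inequality. This step is valid for every $\alpha$.

*Step 2: Computation of the derivative.* Put $h=y-x$ and $j=\eta(y)-\eta(x)$, so that $A+B=hj$. Define

$$a=\frac A{hj},\quad b=\frac B{hj}=1-a,\quad \delta=b-a,\quad R=\frac ba,\quad U=\frac{Rhg(x)}{j},\quad V=\frac{hg(y)}{Rj}.$$

From (9),

$$A_x=-hg(x),\quad A_y=j,\quad A_{xy}=-g(x),\qquad B_x=-j,\quad B_y=hg(y),\quad B_{xy}=-g(y).$$

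Consequently,

$$\begin{aligned}
h(\ln A)_x&=-U/b,& h(\ln A)_y&=1/a,& h^2(\ln A)_{xy}&=U/a,\\
h(\ln B)_x&=-1/b,& h(\ln B)_y&=V/a,& h^2(\ln B)_{xy}&=V/b.
\end{aligned}$$

Let $q=(\alpha-1)/2$, $\omega=R^q/(1+R^q)$ and $\bar\omega=1-\omega$. For either partial derivative,

$$2\,\partial\ln D=\omega\,\partial\ln A+\bar\omega\,\partial\ln B,\qquad \partial\omega=q\omega\bar\omega\,\partial\ln R.$$

Using $D_{xy}/D=(\ln D)_{xy}+(\ln D)_x(\ln D)_y$, we obtain

$$\begin{aligned}
\frac{4abh^2D_{xy}}D&=2\omega bU+2\bar\omega aV+2q\omega\bar\omega(1-U)(V-1)-(\omega U+\bar\omega)(\omega+\bar\omega V)\\
&=\alpha\omega\bar\omega(1-U)(V-1)+\delta(\omega U-\bar\omega V).
\end{aligned}$$

Thus $D_{xy}$ has the sign of

$$\Phi(U,V)=\alpha(1-U)(V-1)+\delta(1+R^q)U-\delta(1+R^{-q})V. \tag{10}$$

Fix $x<y$. The reflection $\theta\mapsto-\theta$ preserves (5) and the mixed derivative, and exchanges $A$ and $B$. We may therefore assume $b\ge1/2$.

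*Step 3: A rectangle containing $(U,V)$.* Let $g^*$ be $1/g$ regarded as a function of $\eta$. On $[0,1]$, define

$$f(t)=\frac hj\,g(x+ht),\qquad f^*(t)=\frac jh\,g^*\big(\eta(y)-jt\big).$$

By (1) and (9), both are probability densities with mean $b$. Their endpoint values are

$$f(0)=U/R,\qquad f(1)=RV,\qquad f^*(0)=1/(RV),\qquad f^*(1)=R/U.$$

Let $\nu=\alpha/(\alpha+1)$. The upper bound in (5) reads $gg''\le(1+\nu)(g')^2$, which says that $g^{-\nu}$ is convex. Differentiating $g^*$ with respect to $\eta$ gives

$$\{(g^*)'\}^2=\frac{(g')^2}{g^6},\qquad g^*(g^*)''=\frac{3(g')^2-gg''}{g^6}.$$

So the lower bound in (5) says that $(g^*)^{-\nu}$ is convex. Hence $f^{-\nu}$ and $(f^*)^{-\nu}$ are both convex.

Choose $c\in[0,1)$ such that the probability density

$$f_0(t)\propto(1-ct)^{-1-1/\alpha},\qquad 0\le t\le1,$$

has mean $b$. This is possible because its mean is continuous in $c$, equals $1/2$ at $c=0$, and tends to $1$ as $c\to1$. Note that $f_0^{-\nu}$ is affine.

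We now use a classical sign-change argument (see [15]). Suppose that $f(0)>f_0(0)$. Since $f^{-\nu}-f_0^{-\nu}$ is convex, the set $\{f>f_0\}$ is an interval with endpoints $0$ and some $t_1>0$. Then

$$\int_0^1(t_1-t)(f-f_0)\,dt>0,$$

contrary to the equality of masses and means. Thus $f(0)\le f_0(0)$. The same argument applies at $t=1$, and to $f^*$. With $U_0=Rf_0(0)$ and $V_0=f_0(1)/R$, it gives

$$1/V_0\le U\le U_0,\qquad 1/U_0\le V\le V_0. \tag{11}$$

If $b=1/2$, we take $c=0$, so that $U=V=1$ and $\Phi=0$. Assume from now on that $b>1/2$, and hence $c>0$.

For fixed $R$, the function $\Phi$ is affine in each argument. It is therefore enough to check the four corners of (11). Two of them have the form $(1/W,W)$. The other two give values of the same sign, because $UV\,\Phi(1/V,1/U)=\Phi(U,V)$.

*Step 4: The corners $(1/W,W)$.* We have

$$\Phi(1/W,W)=\{\alpha-\delta(1+R^{-q})\}W+\{\alpha+\delta(1+R^q)\}W^{-1}-2\alpha.$$

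Both coefficients in braces are positive, since $\delta(1+R^{-q})<2\le\alpha$. Their product is

$$\alpha^2+\delta(1+R^{-q})\{\alpha(R^q-1)-\delta(R^q+1)\}.$$

This is at least $\alpha^2$, because $\alpha\ge2$, $q\ge1/2$ and

$$\frac{R^q-1}{R^q+1}\ge\frac{\sqrt R-1}{\sqrt R+1}\ge\frac{R-1}{2(R+1)}=\frac\delta2.$$

The arithmetic–geometric mean inequality now gives $\Phi(1/W,W)\ge0$ for all $W>0$.

*Step 5: The corner $(U_0,V_0)$.* We first show that

$$(1-c)^{-1/\alpha}\le R\le(1-c)^{-1/2}. \tag{12}$$

Put $z=(1-c)^{-1/\alpha}$. The substitution $1-ct=s^{-\alpha}$ turns $f_0$ into the uniform density on $[1,z]$. By convexity of the power $\alpha/2$,

$$b=\frac1{z-1}\int_1^z\frac{1-s^{-\alpha}}{1-z^{-\alpha}}\,ds\ \ge\ \frac1{z-1}\int_1^z\frac{1-s^{-2}}{1-z^{-2}}\,ds=\frac z{z+1}.$$

Hence $R\ge z$, with equality when $\alpha=2$. For fixed $c$, the density proportional to $(1-ct)^{-3/2}$ has a nondecreasing ratio to $f_0$, so its mean is at least $b$. The equality case $\alpha=2$ then gives the upper bound in (12).

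Split (10) as

$$\Phi(U_0,V_0)=\big[\alpha(1-U_0)(V_0-1)-\delta(V_0-U_0)\big]+\delta\big[R^qU_0-R^{-q}V_0\big]. \tag{13}$$

The second bracket is nonnegative, since $V_0/U_0=z^{\alpha+1}/R^2\le R^{\alpha-1}=R^{2q}$.

For the first bracket, integrate the identity $\{(1-ct)f_0\}'=(c/\alpha)f_0$ against $1-t$ and against $t$. This gives

$$1-f_0(0)=c(b+a/\alpha),\qquad (1-c)\{f_0(1)-1\}=c(a+b/\alpha).$$

Put $Z=cb(b+a/\alpha)-\delta$. Using $\delta=b^2-a^2$, these equations become

$$1-U_0=\frac Za,\qquad V_0-1=\frac Z{(1-c)b}.$$

The first bracket in (13) therefore equals

$$\frac{Z\{\alpha Z-\delta(1-cb)\}}{(1-c)ab}.$$

By the upper bound in (12),

$$\alpha Z-\delta(1-cb)=(\alpha+1)\{a^2-(1-c)b^2\}\ge0.$$

This also implies $Z\ge0$. Hence $\Phi(U_0,V_0)\ge0$, and so $D_{xy}\ge0$. ∎

## Appendix III

We begin with a lemma valid for all $k$ and $\alpha$. Let $T_\theta$ be the third derivative of $\psi$, regarded as a symmetric trilinear form. Call a pair of distinct points *balanced* if its two directed divergences are equal. By (1),

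$$I(\theta+v,\theta)-I(\theta,\theta+v)=\tfrac16T_\theta(v,v,v)+O(|v|^4). \tag{14}$$

*Lemma:* If $d_\alpha$ is a metric on $\Theta$ and $(\theta,\theta+v)$ is a balanced pair in $\Theta$, then $T_{\theta+tv}(v,v,\cdot)=0$ for $0\le t\le1$.

*Proof:* For a balanced pair, $d_\alpha^2$ is the sum of the two divergences. By (1), this is the energy $\int_0^1\dot\gamma^\top F\dot\gamma\,dt$ of the segment $\gamma(t)=\theta+tv$, as observed in [10]. By (2) and the Cauchy–Schwarz inequality, no curve in $\Theta$ with the same endpoints has smaller energy. The segment therefore satisfies the Euler–Lagrange equation

$$\frac d{dt}\{2F(\theta+tv)v\}=T_{\theta+tv}(v,v,\cdot).$$

The left side equals $2T_{\theta+tv}(v,v,\cdot)$, so both sides vanish. ∎

We now prove Proposition 3. By analyticity, $\kappa_3$ does not vanish on any interval.

a) For real $\alpha<2$, expansion (3) contradicts (2) near a point with $\kappa_3\ne0$. Since $d_{-\infty}\ge d_{-1}$, condition (2) also fails for $\alpha=-\infty$.

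b) Necessity follows from (2) and (4). Sufficiency is Proposition 2 with $\alpha=2$.

c) We use Steps 1 and 2 of Appendix II, which do not require (5). Put $\epsilon=hg'(x)/g(x)$. Up to locally uniform errors $O(h^2)$,

$$\delta=\epsilon/6,\qquad R=1+\epsilon/3,\qquad U=1-\epsilon/6,\qquad V=1+\epsilon/6.$$

Writing (10) as $\alpha(1-U)(V-1)+\delta(1+R^{-q})(R^qU-V)$, we find

$$\Phi=\frac{\alpha-2}{12}\,\epsilon^2+O(h^3).$$

This is positive for all $x<y$ in a small neighborhood of a point where $g'\ne0$.

d) If $\kappa_3$ takes both signs, then by (14) so does $B-A$ on the connected set $\{x<y\}$. A balanced pair therefore exists. If some $d_\alpha$ were a metric, the lemma would make $\kappa_3$ vanish on an interval, which is impossible.

Otherwise, by reflection, assume $\kappa_3\ge0$. Then $B\ge A$ by (1), so $D=\sqrt{2A}$ for $\alpha=\infty$. Hence

$$D^3D_{xy}=2AA_{xy}-A_xA_y=g(x)(B-A)\ge0,$$

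and Step 1 of Appendix II applies. ∎

## Appendix IV

Under (6), $d_\infty^2$ is the sum of $|\xi-\xi'|^2$ and the quantity $d_\infty^2$ for $\psi_1$. Sufficiency follows from Proposition 3d) and Minkowski's inequality.

Conversely, let $d_\alpha$ be a metric on $\Theta$. Since $\psi$ is analytic and not quadratic, there are $\theta_0\in\Theta$ and a vector $e$ with $T_{\theta_0}(e,e,e)>0$. Let $\Omega\subset\Theta$ be an open neighborhood of $\theta_0$ on which this inequality persists.

*Step 1: The cubic form is a cube.* Fix $\theta\in\Omega$. Put $C(v)=T_\theta(v,v,v)$, $\lambda(v)=T_\theta(e,e,v)$ and $K_\theta=\ker\lambda$.

For $w\notin\mathbb Re$, the cubic polynomial $t\mapsto C(w+te)$ has a root $t_0$ of odd order. Take a closed interval centered at $t_0$ that contains no other root. By (14) and the intermediate value theorem, for small $\epsilon>0$ there is a $t$ in this interval such that $(\theta,\theta+\epsilon(w+te))$ is balanced.

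By the lemma, $t$ is a multiple root of the cubic. Hence $t=t_0$, and the root is triple. Comparing coefficients gives

$$t_0=-\frac{\lambda(w)}{C(e)},\qquad C(w)=\frac{\lambda(w)^3}{C(e)^2}.$$

So $T_\theta$ is a nonzero multiple of $\lambda\otimes\lambda\otimes\lambda$. Moreover, for every nonzero $w\in K_\theta$, the pair $(\theta,\theta+\epsilon w)$ is balanced for small $\epsilon>0$.

*Step 2: $F$ is constant on the hyperplane $\theta+K_\theta$.* Let $0\ne w\in K_\theta$. The lemma gives $T_{\theta+tw}(w,w,\cdot)=0$ for small $t\ge0$. By Step 1 at $\theta+tw$, this implies $T_{\theta+tw}(w,\cdot,\cdot)=0$. By analyticity, $F(\theta+tw)=F(\theta)$ for all small $|t|$.

In particular, the cumulant generating function of $w^\top X$ under $p(\cdot|\theta)$ is quadratic near zero, so $w^\top X$ is normal. The natural parameter space therefore contains the whole line $\theta+\mathbb Rw$. This space is convex and has $\theta$ in its interior, so the line lies in $\mathcal N$. By analyticity, $F$ is constant on it.

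*Step 3: The hyperplanes are parallel.* The function $s\mapsto e^\top F(\theta_0+se)e$ is strictly increasing near zero. By Step 2, the hyperplanes through the points $\theta_0+se$ are pairwise disjoint. They are therefore translates of a single subspace $K$, and they fill a neighborhood of $\theta_0$.

It follows that $T(w,\cdot,\cdot)=0$ for all $w\in K$, first near $\theta_0$ and then throughout $\mathcal N$. Choose an $F(\theta_0)$-orthonormal basis whose last $k-1$ vectors span $K$. In these coordinates $F=\operatorname{diag}(g(s),1,\ldots,1)$, which gives (6).

If $\psi_1'''$ took both signs on $\Theta$, it would change sign at an isolated zero. Proposition 3d), applied to a short segment of $\Theta$ in the $s$ direction, excludes this.

*Step 4: Only $\alpha=\infty$ is possible.* Let $\alpha$ be real, and take $(s,\xi)\in\Theta$ with $\psi_1'''(s)\ne0$. We use the notation of Appendix I for $\psi_1$. For a fixed $L\in\mathbb R^{k-1}$ and small $h$, consider the points $(s-h,\xi)$ and $(s+h,\xi+\ell L)$.

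They are joined in $\Theta$ by a curve of Fisher length $\ell\sqrt{1+|L|^2}$. Their two divergences are $\ell^2(S+|L|^2\mp N)/2$. By (8),

$$\frac{d_\alpha^2}{\ell^2}=1+|L|^2+\left\{\frac13-\frac{1+\alpha}{9(1+|L|^2)}\right\}\epsilon_1^2+O(h^4).$$

Taking $|L|$ large and then $h$ small contradicts (2). The case $\alpha=-\infty$ again follows from $d_{-\infty}\ge d_{-1}$. ∎

## Appendix V

Sufficiency in a) follows from Propositions 2 and 3d), and $\alpha<2$ is excluded in both parts by Proposition 3a). It remains to consider a metric $d_\alpha$ with $2\le\alpha<\infty$. Put $q=(\alpha-1)/2$.

Suppose that, as $x$ tends to one end of $\Theta$, one of the two divergences between $x$ and any fixed $y$ tends to a finite limit $\Lambda(y)$, while the other tends to infinity. Fix $z$ and let $y$ lie between this end and $z$. Let $A$ and $B$ be the divergences between $y$ and $z$, labeled so that $A$ increases to $\Lambda(z)$ as $y$ approaches the end. Since

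$$m_\alpha(A,B)=2^{1/q}A\{1+(A/B)^q\}^{-1/q},$$

the triangle inequality for $x,y,z$ gives in the limit

$$\sqrt{\Lambda(z)}\le\sqrt{\Lambda(y)}+\sqrt{\Lambda(z)}\,\{1+(A/B)^q\}^{-1/(2q)}.$$

Now let $y$ tend to the same end. Expanding the last factor shows that $B^{-q}=O(\sqrt{\Lambda(y)})$, that is,

$$\liminf\ \Lambda(y)B^{\alpha-1}>0. \tag{15}$$

a) Here $\Theta=(-\infty,0)$ and $\eta(\theta)\propto|\theta|^{-\beta}$, with $\beta=1/(r-1)$. If $\beta=1$, nothing remains to be proved. Otherwise we evaluate (9).

- If $\beta<1$, use the end $0$. Then $\Lambda(y)\propto|y|^{1-\beta}$ and $B$ is of order $|y|^{-\beta}$. Condition (15) gives $\alpha\beta\ge1$.
- If $\beta>1$, use the end $-\infty$. Then $\Lambda(y)\propto|y|^{1-\beta}$ and $B$ is of order $|y|$. Condition (15) gives $\alpha\ge\beta$.

This proves (7).

b) Shift $X$ so that its smallest value is $0$, and use the end $-\infty$. There $\psi(x)$ has a finite limit and $\eta(x)=O(e^x)$. By (9),

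$$\Lambda(y)=\psi(y)-\psi(-\infty)=O(e^y),$$

while $B$ is of order $|y|$. This contradicts (15). ∎

## Appendix VI

On the matrices $\operatorname{diag}(\sigma^2,1,\ldots,1)$, $\Delta_\alpha$ equals $d_\alpha$ for the family $N(0,\sigma^2)$. Hence $\alpha\ge2$ is necessary, by Proposition 3a).

Let $2\le\alpha<\infty$, and put

$$\phi(s)=m_\alpha(e^s-1-s,\ e^{-s}-1+s)^{1/2},\qquad s\ge0.$$

For $N(0,\sigma^2)$ we have $d_\alpha(x,y)=\phi(\tau(y)-\tau(x))$ when $x<y$, where $\tau=\ln\sigma^2$ has a positive derivative in the natural parameter. This family satisfies (5), since $\kappa_2\kappa_4/\kappa_3^2=3/2$. The last assertion of Proposition 2 gives $\phi''\le0$, so $\phi$ is concave on $[0,\infty)$.

We use two known results.

- For Hermitian $P,Q$, there are unitary $W_1,W_2$ such that $e^{P/2}e^Qe^{P/2}=\exp(W_1PW_1^*+W_2QW_2^*)$ [16].
- For square matrices $P,Q$ and a concave $\phi:[0,\infty)\to[0,\infty)$, there are unitary $W_3,W_4$ such that $\phi(|P+Q|)\le W_3\phi(|P|)W_3^*+W_4\phi(|Q|)W_4^*$, where $|P|=(P^*P)^{1/2}$ [17, Cor. 2.6].

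The function $\Delta_\alpha$ is symmetric, vanishes only on the diagonal, and is invariant under simultaneous congruence. In the triangle inequality, we may therefore take $\Sigma_1=e^{-P}$, $\Sigma_2$ the identity, and $\Sigma_3=e^Q$. With the Frobenius norm, the two results give

$$\begin{aligned}
\Delta_\alpha(\Sigma_1,\Sigma_3)&=\big\|\phi\big(|W_1PW_1^*+W_2QW_2^*|\big)\big\|\\
&\le\|\phi(|P|)\|+\|\phi(|Q|)\|=\Delta_\alpha(\Sigma_1,\Sigma_2)+\Delta_\alpha(\Sigma_2,\Sigma_3).
\end{aligned}$$

The case $\alpha=\infty$ follows by passing to the limit. ∎
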